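\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\dd}{\,d}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The first-order error of Schr\"odinger--F\"ollmer sampling:\\
interior zeros, rough boundaries and harmonic measure}
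\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Schr\"odinger--F\"ollmer sampler with exact drift and $n$ equal
steps. For every compactly supported target density, we give a formula for
the output density whose remainder is at most a constant times the $L^1$ error
of one Gaussian smoothing step. If the target is bounded and its Laplacian is a
finite measure, the formula gives a total variation error $O(\log n/n)$, with no
condition on the boundary of the support, and a necessary and sufficient
condition for the rate $1/n$. Whether the logarithm occurs depends on the
geometry of the zero set. For piecewise smooth densities we compute its
coefficient. It is positive exactly when, on a set of positive area, the density
vanishes linearly from two sides with different slopes. The logarithm also
occurs on the complements of nonpolar corner Cantor sets. For Green potentials
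of an arbitrary bounded domain, the leading coefficient of the path-space
relative entropy is determined by the local dimension of harmonic measure,
whenever this dimension exists almost everywhere.
\end{abstract}

\noindent\textbf{Keywords.} Schr\"odinger--F\"ollmer sampler; Euler--Maruyama
scheme; total variation distance; Fisher information; harmonic measure.

\medskip
\noindent\textbf{MSC 2020.} 65C05; 65C30; 31B15.

\section{Introduction and main results}\label{sec:intro}

The Schr\"odinger--F\"ollmer (SF) sampler discretizes a diffusion that starts
at the origin and has the target law at a fixed time $T>0$
\cite{Follmer,Huang}. Let $G_s$ be the density of $N(0,sI_d)$ and put
$P_sf=G_s*f$. For a compactly supported probability density $\rho$ on $\R^d$, set
\[
\mu(dx)=\rho(x)\dd x,\qquad \phi=\rho/G_T,\qquad
h(t,\cdot)=P_{T-t}\phi,\qquad b=\nabla\log h .
\]
The solution of $dX_t=b(t,X_t)\dd t+dW_t$, $X_0=0$, satisfies $X_T\sim\mu$.
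With $\tau=T/n$, $t_i=i\tau$ and independent standard Gaussian vectors $Z_i$,
the sampler is
\begin{equation}\label{eq:euler}
Y_{i+1}=Y_i+\tau\,b(t_i,Y_i)+\sqrt\tau\,Z_{i+1},\qquad Y_0=0 .
\end{equation}
Let $q_n$ be the density of $Y_n$. Let $\PP^\phi$ be the law of $X$, and
$\PP_n$ that of the continuous Euler--Maruyama interpolation of
\eqref{eq:euler}. Writing $\delta$ for total variation distance and $H$ for
relative entropy, we consider the errors
\[
\delta_n=\delta(\Law(Y_n),\mu)=\tfrac12\|q_n-\rho\|_1,\qquad
H_n=H(\PP^\phi\mid\PP_n).
\]

Kaneko and Nakano \cite{KN} combined an estimate of the path-space entropy
with Pinsker's inequality and the mixture regularization of \cite{EN}. For
densities that vanish linearly on a $C^2$ boundary, they obtained the rate
$\sqrt{\log n/n}$ for the regularized sampler, and they raised the questions of
lower bounds and of nonsmooth domains. Total variation bounds of order $1/n$ up
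to logarithms are known under regularity conditions \cite{WZ}, and for
diffusion models stopped before the terminal time \cite{LY}. Expansions of the
Euler error for smooth coefficients go back to \cite{TT,BT}; see \cite{HMP}
for diffusion samplers. These results do not tell us whether the singular
drift at the zeros of $\rho$ really costs a logarithm.

We begin with a formula that decides this. For $s>0$ put
\[
p_s=P_s\rho,\qquad \xi_s=\nabla\log p_s,\qquad A_s=\nabla^2\log p_s,\qquad
I(s)=\int|\xi_s|^2p_s\dd x,
\]
and, with $|\cdot|$ the Euclidean norm on tensors,
\begin{equation}\label{eq:UV}
U_\tau=P_\tau|\xi_\tau|^2,\qquad V_\tau=\int_\tau^TP_s|A_s|^2\dd s .
\end{equation}

The first theorem identifies the output density up to the error of a single
smoothing step.

\begin{theorem}[Base estimate]\label{thm:base}
Let $\rho$ be a probability density supported in $\{|x|\le R\}$. There is a
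constant $C$, depending only on $d$ and $R/\sqrt T$, such that for every
$n\ge2$,
\begin{equation}\label{eq:base}
\Bigl\|q_n-\rho-\frac\tau4\,(V_\tau-U_\tau)\,\rho\Bigr\|_1
\le C\,\|P_\tau\rho-\rho\|_1 .
\end{equation}
\end{theorem}

No positivity or regularity of $\rho$ is assumed. If a Brownian motion $B$ is
added to a sample from $\mu$, the score $\xi_s$ along the resulting path is a
martingale in decreasing $s$. The functions $U_\tau$ and $V_\tau$ are the
conditional expectations, given the sample, of its squared norm and of its
quadratic variation. Their means almost agree:
\begin{equation}\label{eq:means}
\int U_\tau\dd\mu=I(\tau),\qquad \int V_\tau\dd\mu=I(\tau)-I(T).
\end{equation}
The path-space entropy depends on this common mean, while the law of the
output depends on the pointwise difference.

The second theorem treats targets for which Gaussian smoothing is itself first
order accurate.

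\begin{theorem}\label{thm:endpoint}
Let $\rho$ be a bounded, compactly supported probability density whose
distributional Laplacian is a finite signed measure. Then
\[
\delta_n=\frac\tau4\int(V_\tau-U_\tau)_+\dd\mu+O(n^{-1}),\qquad
H_n=\frac\tau4\,I(\tau)+O(n^{-1}).
\]
Consequently $\delta_n\le H_n+O(n^{-1})=O(\log n/n)$. Moreover,
$\delta_n=O(n^{-1})$ if and only if the sequence $V_{T/n}-U_{T/n}$ is bounded in
$L^1(\mu)$.
\end{theorem}

It remains to see how the zero set of $\rho$ enters these integrals. We
consider two classes of targets, both covered by Theorem~\ref{thm:endpoint}.
The first allows corners, edges and interior zeros.

\begin{assumption}\label{ass:piecewise}
The density $\rho$ is Lipschitz and compactly supported. There is a bounded
embedded $C^2$ hypersurface $\Sigma$ of finite area, with
$\mathcal H^{d-1}(\overline\Sigma\setminus\Sigma)=0$, such that $\rho$ is $C^2$
with bounded second derivatives on $\R^d\setminus\overline\Sigma$. For $d=1$,
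$\Sigma$ is a finite set.
\end{assumption}

Let $\sigma$ be the area measure on $\Sigma$ and $\nn$ a unit normal. On
$\Sigma_0=\Sigma\cap\{\rho=0\}$ define the slopes
$c_\pm(y)=\lim_{r\downarrow0}\rho(y\pm r\nn(y))/r$. With
$\psi(x)=\E(x+Z)_+$ for a scalar standard Gaussian $Z$, put
\begin{equation}\label{eq:Gamma}
\Gamma(c_+,c_-)=\frac{c_+c_-}{6(c_++c_-)}
\left|\int_\R\Bigl(\frac{p'}{p}\Bigr)^3dx\right|,
\qquad p(x)=c_+\psi(x)+c_-\psi(-x),
\end{equation}
and $\Gamma=0$ if $c_+c_-=0$. The second class places no condition on the
boundary.

\begin{assumption}\label{ass:green}
Let $d\ge2$, let $D\subset\R^d$ be a bounded connected open set, and let
$f\ge0$ be a bounded function on $D$. The density $\rho$ is the Green potential
of $f$, that is, the solution in $H^1_0(D)$ of $-\Delta\rho=f$, extended by zero.
\end{assumption}

The normalized torsion function and first Dirichlet eigenfunction are examples.
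If $\omega_D^y$ denotes harmonic measure with pole $y$, we put
$\omega=\int_D\omega_D^y\,f(y)\dd y$. The local dimension of $\omega$ is
$\kappa(y)=\lim_{r\downarrow0}\log\omega(B(y,r))/\log r$, where the limit exists.

The third theorem describes the logarithmic term for these targets.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\item Under Assumption~\ref{ass:piecewise},
\[
\lim_{n\to\infty}\frac{n\delta_n}{\log n}
=T\int_{\Sigma_0}\Gamma(c_+,c_-)\dd\sigma,\qquad
\lim_{n\to\infty}\frac{nH_n}{\log n}
=\frac T8\int_{\Sigma_0}(c_++c_-)\dd\sigma .
\]
Here $\Gamma(c_+,c_-)>0$ if and only if $c_+$ and $c_-$ are positive and different.
\item Under Assumption~\ref{ass:green}, $\delta_n=O(\log n/n)$. If $\kappa$
exists $\omega$-almost everywhere, then
\[
\limsup_{n\to\infty}\frac{n\delta_n}{\log n}\le
\lim_{n\to\infty}\frac{nH_n}{\log n}
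=\frac T8\int_{\partial D}(\kappa-d+2)\dd\omega .
\]
\item Let $d\ge2$, $0<\theta<\frac12$ and $2^d\theta^{d-2}>1$. Let $K$ be the
Cantor set obtained from $[0,1]^d$ by repeatedly replacing each cube by its
$2^d$ corner cubes of relative side $\theta$. Suppose that
Assumption~\ref{ass:green} holds with $D=B\setminus K$, where $B$ is an open
ball containing $[0,1]^d$, and that $f$ vanishes near $K$. Then
$\delta_n\asymp\log n/n$.
\end{enumerate}
\end{theorem}

Thus the rate $\log n/n$ in Theorem~\ref{thm:endpoint} cannot be improved, in any
dimension. The logarithm can be present in $H_n$ and absent from $\delta_n$, and
smoothness does not determine which happens. For example, a triangular density
is sampled at rate $1/n$, while a mixture of two triangular densities can have
the exact rate $\log n/n$ (Corollary~\ref{cor:triangular}).
Section~\ref{sec:base} proves Theorem~\ref{thm:base}.
Section~\ref{sec:entropy} proves Theorem~\ref{thm:endpoint} and
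Theorem~\ref{thm:main}(ii), and Section~\ref{sec:boundary} proves the remaining
statements.

\section{Proof of the base estimate}\label{sec:base}

By Brownian scaling we may take $T=1$. Put
\[
L=\tau^{-1}\|P_\tau\rho-\rho\|_1 .
\]
Telescoping gives $L\ge\|p_1-\rho\|_1\ge\int_{|z|>2R}G_1(z)\dd z$. Hence
$\tau\le CL\tau$, and it suffices to bound all errors by $CL\tau$.

\subsection{The Gaussian regularization of the target}

An \emph{expression of order $N$} is a linear combination, with constant
coefficients, of products $\prod_i(\partial^{\alpha_i}p_s/p_s)$ with
$|\alpha_i|\ge1$ and $\sum_i|\alpha_i|=N$. A space derivative raises the order
by one, and $\partial_s$ raises it by two. Since $\rho$ has compact support,
each expression is bounded by a polynomial in $x$, locally uniformly in $s>0$,
while $p_s$ has Gaussian tails. This justifies the integrations by parts
below. With $\D=\partial_s+\frac12\Delta$, every expression $F$ satisfies
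\begin{equation}\label{eq:transport}
\frac{d}{ds}P_sF_s=P_s\D F_s,\qquad
\int|P_sF_s|\dd\mu\le\int|F_s|\,p_s\dd x .
\end{equation}
We also use the classical identities
\begin{equation}\label{eq:debruijn}
\frac d{ds}\int p_s\log p_s\dd x=-\frac12I(s),\qquad
I'(s)=-\int|A_s|^2p_s\dd x ,
\end{equation}
the second of which gives \eqref{eq:means}.

The lemma below shows that expressions of order at least four carry no
logarithmic loss. The corresponding bound fails at order two, because $I(s)$
may grow like $L\log(1/s)$.

\begin{lemma}\label{lem:moments}
For $s\ge\tau$ we have $\|\Delta p_s\|_1\le CL$. If $F$ has order $N\ge4$, then
\begin{equation}\label{eq:moments}
\int|F_s|\,p_s\dd x\le C_FL\,s^{1-N/2},\qquad s\ge\tau .
\end{equation}
The constants depend only on $d$ and $F$.
\end{lemma}

\begin{proof}
For $j\ge3$, telescoping gives
$\nabla^jp_s=\sum_{k\ge0}\nabla^jG_{s+k\tau}*(\rho-p_\tau)$. Therefore
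\begin{equation}\label{eq:third}
\|\nabla^jp_s\|_1\le CL\tau\sum_{k\ge0}(s+k\tau)^{-j/2}\le CL\,s^{1-j/2}.
\end{equation}
By Taylor's formula,
$\frac\tau2\|\Delta p_s\|_1\le\|p_{s+\tau}-p_s\|_1+\frac{\tau^2}8\|\Delta^2p_s\|_1
\le CL\tau$. This proves the first claim, and it implies
$\|p_{2s}-p_s\|_1\le CLs$.

Fix $x$, let $y$ have density $\rho(y)G_s(x-y)/p_s(x)$, and put
$z=(y-x)/\sqrt s$. Then
$|\partial^\alpha p_s(x)|/p_s(x)\le Cs^{-|\alpha|/2}\E(1+|z|)^{|\alpha|}$ and
\begin{equation}\label{eq:posterior}
\E\,e^{|z|^2/4}=2^{d/2}p_{2s}(x)/p_s(x).
\end{equation}
By H\"older's inequality, an expression $F$ of any order $N$ satisfies
\begin{equation}\label{eq:pointwise}
|F_s|\le C_Fs^{-N/2}\,p_{2s}/p_s .
\end{equation}
Let $\Omega=\{p_{2s}\le2p_s\}$. Outside $\Omega$ we have
$p_{2s}\le2(p_{2s}-p_s)$, so
\begin{equation}\label{eq:bad}
\int_{\Omega^c}|F_s|\,p_s\dd x\le C_FL\,s^{1-N/2}.
\end{equation}
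On $\Omega$, every expression of order $N$ is $O(s^{-N/2})$.

We now omit the index $s$. Two integrations by parts give
\[
\int|A|^2p\dd x
=\int\Delta p\,\Bigl(\frac{\Delta p}{p}-\frac12|\xi|^2\Bigr)dx .
\]
The integrand on the right is $p$ times an expression of order four, and on
$\Omega$ it is at most $C|\Delta p|/s$. Thus $\int|A|^2p\le CL/s$ by
\eqref{eq:bad}. As in \cite{LV}, the identity
\[
\int|\xi|^4p\dd x=-\int\bigl(|\xi|^2\tr A+2\,\xi\cdot A\xi\bigr)p\dd x
\]
and the Cauchy--Schwarz inequality then give $\int|\xi|^4p\le CL/s$.

Finally, let $F$ be a product of order $N\ge4$. If one factor has order
$j\ge3$, then $|F|p\le Cs^{-(N-j)/2}|\nabla^jp|$ on $\Omega$, and
\eqref{eq:third} applies. Otherwise
$|F|\le C(|\xi|^2+|A|)^{N/2}\le Cs^{2-N/2}(|\xi|^4+|A|^2)$ on $\Omega$. In both
cases \eqref{eq:moments} follows from \eqref{eq:bad}.
\end{proof}

The local error of the scheme will involve the fourth-order expression
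\[
S_s=p_s^{-1}\sum_{i,j}\partial_i\partial_j\bigl(p_s(A_s)_{ij}\bigr).
\]
Put $\ell=\log p_s$, so that $\partial_s\ell=\frac12(\Delta\ell+|\xi|^2)$. Then
\begin{align*}
S&=\Delta^2\ell+2\,\xi\cdot\nabla\Delta\ell+\xi\cdot A\xi+|A|^2,\\
\D\Delta\ell&=\Delta^2\ell+\xi\cdot\nabla\Delta\ell+|A|^2,\qquad
\D|\xi|^2=2\,\xi\cdot\nabla\Delta\ell+2\,\xi\cdot A\xi+|A|^2 .
\end{align*}
It follows that
\begin{equation}\label{eq:key}
S_s=\D\Theta_s-\frac12|A_s|^2,\qquad
\Theta_s=\Delta\ell+\frac12|\xi_s|^2=\frac{\Delta p_s}{p_s}-\frac12|\xi_s|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:base}}

We use the standard change of variables $s=(1-t)/t$ between the F\"ollmer process
and a reverse diffusion; see, e.g., \cite{Koike}. The variable $X_t/t$ has
density $p_s$, and
\begin{equation}\label{eq:b-heat}
b(t,x)=\frac xt+\frac1t\,\xi_s\Bigl(\frac xt\Bigr).
\end{equation}
Its transition kernel from $s$ to $r<s$ is
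$\Pi_{s,r}(x,dy)=p_r(y)G_{s-r}(x-y)\dd y/p_s(x)$, where $p_0=\rho$. Kernels act on
densities from the right, so
\begin{equation}\label{eq:exact}
(g\,p_s)\,\Pi_{s,r}=p_r\,P_{s-r}g .
\end{equation}

Let $J=\lfloor n/2\rfloor$ and $s_j=j\tau/(1-j\tau)$ for $0\le j\le J$. By
\eqref{eq:b-heat}, the step from $Y_{n-j}/t_{n-j}$ to $Y_{n-j+1}/t_{n-j+1}$ has
the kernel
\[
\widehat\Pi_j(x,\cdot)=N\bigl(x+a_j\xi_{s_j}(x),\,a_j'I_d\bigr),\qquad
a_j=s_j-s_{j-1},\quad a_j'=\frac{\tau}{(1-(j-1)\tau)^2}.
\]
For $1\le j\le J$ we have
\[
j\tau\le s_j\le2j\tau,\qquad \tau\le a_j'\le a_j\le4\tau,\qquad
a_j-a_j'\le C\tau^2,\qquad a_j-\tau\le C\tau s_j ,
\]
and $\frac12\le s_J\le1$. In this proof, $O(\cdot)$ applied to functions refers to
the $L^1$ norm.

\begin{proof}
Step 1.
We first show that the early steps cost $O(\tau)$. Put
$t_*=t_{n-J}\le\frac23$. The vector $x+(1-t)b(t,x)$ is the mean of the probability
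measure proportional to
\[
\exp\Bigl(\frac{x\cdot y}{1-t}-\frac{t|y|^2}{2(1-t)}\Bigr)\mu(dy).
\]
Hence, on $[0,\frac23]\times\R^d$, each space derivative of $b$ of positive order
is bounded, and $|b|+|\partial_tb|+|\partial_t\nabla b|\le C(1+|x|)$.

Let $\beta$ be a Brownian bridge from $0$ to $y$ on $[0,t_*]$, and set
\begin{align*}
g(t,y)&=\E\Bigl[b(t,\beta_t)\cdot\frac{y-\beta_t}{t_*-t}
-\frac12|b(t,\beta_t)|^2\Bigr]\\
&=\E\Bigl[\Bigl(\frac{b\cdot y}{t_*}-\frac t{t_*}\operatorname{div}b
-\frac12|b|^2\Bigr)(t,\beta_t)\Bigr].
\end{align*}
The second line follows by Gaussian integration by parts, and it shows that
$|\partial_tg|\le C(1+|y|^2)$. It\^o's formula for $\log h(t,\beta_t)$ gives
$\int_0^{t_*}g(t,y)\dd t=\log h(t_*,y)$. The density $\tilde q$ of $Y_{n-J}$
satisfies
\[
\frac{\tilde q(y)}{G_{t_*}(y)}
=\E\exp\sum_{i<n-J}\Bigl(b(t_i,\beta_{t_i})\cdot(\beta_{t_{i+1}}-\beta_{t_i})
-\frac\tau2|b(t_i,\beta_{t_i})|^2\Bigr)
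\ge\exp\Bigl(\tau\sum_{i<n-J}g(t_i,y)\Bigr).
\]
This use of Jensen's inequality is the evidence lower bound of
\cite{Kingma}. Comparing the sum with the integral, we obtain
\[
\tilde q(y)\ge h(t_*,y)G_{t_*}(y)\bigl(1-C\tau(1+|y|^2)\bigr).
\]
Since $h(t_*,\cdot)G_{t_*}$ is the density of $X_{t_*}$, it follows that
$\delta(\Law(Y_{n-J}),\Law(X_{t_*}))\le C\tau$. Writing
$\widehat\Pi^{(k)}=\widehat\Pi_k\cdots\widehat\Pi_1$, with $\widehat\Pi^{(0)}$ the
identity, we conclude that
\begin{equation}\label{eq:telescope}
q_n-\rho=\sum_{j=1}^Je_j\,\widehat\Pi^{(j-1)}+O(\tau),\qquad
e_j=p_{s_j}\widehat\Pi_j-p_{s_{j-1}} .
\end{equation}

Step 2.
Next we expand $e_j$. Abbreviate $s=s_j$, $a=a_j$, $a'=a_j'$, $p=p_s$ and
$\xi=\xi_s$, and write $\nabla^l{:}$ for the $l$-fold divergence. Taylor's formula
for the translate $G_{a'}(\cdot-a\xi(x))$ gives
\[
p\,\widehat\Pi_j
=P_{a'}\sum_{l=0}^4\frac{(-a)^l}{l!}\,\nabla^l{:}\,(p\,\xi^{\otimes l})
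+O\Bigl(\tau^{5/2}\int|\xi|^5p\dd x\Bigr).
\]
By Lemma~\ref{lem:moments}, the remainder and the terms $l=3,4$ are
$O(L\tau j^{-3/2})$. In the terms $l=0,1,2$, expand $P_{a'}$ in powers of $a'$ to
order two, one and zero, respectively. The remainders are controlled by
expressions of order six, and are $O(L\tau j^{-2})$. Replacing $a'$ by $a$ costs
$O(L\tau^2)$. With $r_j=L\tau(j^{-3/2}+\tau)$, we get
\[
p\,\widehat\Pi_j=p-\frac a2\Delta p-\frac{3a^2}8\Delta^2p
+\frac{a^2}2\nabla^2{:}\,(p\,\xi\otimes\xi)+O(r_j).
\]
For $j=1$ this shows that $e_1=O(L\tau)$, because $p_{s_1}-\rho=O(L\tau)$.

For $j\ge2$ we have $s_{j-1}\ge\max\{\tau,s_j/4\}$, so
$p_{s_{j-1}}=p-\frac a2\Delta p+\frac{a^2}8\Delta^2p+O(r_j)$. Since
$pA_s=\nabla^2p-p\,\xi\otimes\xi$, subtraction gives
$e_j=-\frac{a^2}2\,pS_s+O(r_j)$. By Lemma~\ref{lem:moments},
$\|p_rS_r\|_1\le CL/r$ and $\|\partial_r(p_rS_r)\|_1\le CL/r^2$ for $r\ge\tau$.
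Together with $a_j-\tau\le C\tau s_j$, this yields
\begin{equation}\label{eq:local}
e_j=-\frac{\tau a_j}2\,p_{s_{j-1}}S_{s_{j-1}}+O(r_j),\qquad 2\le j\le J .
\end{equation}
Note that $\sum_{j\le J}r_j\le CL\tau$.

Step 3.
We now replace the Euler kernels in \eqref{eq:telescope} by the exact ones. Let
$\eta_k(x)=\delta(\widehat\Pi^{(k)}(x,\cdot),\Pi_{s_k,0}(x,\cdot))$. We claim that
\begin{equation}\label{eq:eta}
\int\eta_k^2\,p_{s_k}\dd x\le CL\tau\log(k+1),\qquad 1\le k\le J .
\end{equation}

First let $k=1$ and $s=s_1=a_1$. We pass through the kernels
\[
\Pi_{s,0},\qquad \Pi_{2s,s},\qquad N(x+s\xi_{2s},sI_d),\qquad
N(x+s\xi_s,sI_d),\qquad \widehat\Pi_1 ,
\]
and bound the $p_s$-average of $\delta^2$ for each consecutive pair. For the first
pair, the formula for $\Pi$ bounds the average of $\delta$ by
$\frac12(\|\rho-p_s\|_1+\|p_s-p_{2s}\|_1)\le CL\tau$, and $\delta^2\le\delta$. For
the second pair, a direct computation and \eqref{eq:debruijn} show that the
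$p_{2s}$-average of the relative entropy is
\[
\int p_s\log p_s-\int p_{2s}\log p_{2s}-\frac s2I(2s)
=\frac12\int_s^{2s}\bigl(I(r)-I(2s)\bigr)dr\le CL\tau .
\]
We then use Pinsker's inequality and the bound $p_s\le2^{d/2}p_r$, valid for
$s\le r\le2s$. For the third pair,
\[
\delta^2\le\frac s4|\xi_{2s}-\xi_s|^2\le\frac{s^2}4\int_s^{2s}|\partial_r\xi_r|^2dr .
\]
The integrand has order six, so the average is again at most $CL\tau$. For the
last pair, $\delta\le C\tau$, because $a_1'/a_1=1-\tau$. This proves
\eqref{eq:eta} for $k=1$.

For $k\ge2$, the triangle inequality gives
\[
\eta_k(x)\le
\delta\bigl(\widehat\Pi_k\cdots\widehat\Pi_2(x,\cdot),\Pi_{s_k,s_1}(x,\cdot)\bigr)
+\int\eta_1(y)\,\Pi_{s_k,s_1}(x,dy).
\]
The second term is handled by Jensen's inequality and the case $k=1$. For the
first, recall that $v_t=b(t,X_t)$ satisfies $dv_t=\nabla b(t,X_t)\dd W_t$ on
$[0,1)$. By Girsanov's theorem and Pinsker's inequality, the mean square of this
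term is at most
\[
\frac14\sum_{i=n-k}^{n-2}\int_{t_i}^{t_{i+1}}\E|v_t-v_{t_i}|^2dt
\le\frac\tau4\int_{t_{n-k}}^{t_{n-1}}\E|\nabla b(t,X_t)|^2dt
\le C\tau\int_{s_1}^{s_k}\Bigl(1+\frac Lr\Bigr)dr .
\]
The last step uses \eqref{eq:b-heat} and Lemma~\ref{lem:moments}. This proves
\eqref{eq:eta}.

Since $S^2$ has order eight, the Cauchy--Schwarz inequality now gives
\[
\tau^2\bigl\|p_{s_k}S_{s_k}(\widehat\Pi^{(k)}-\Pi_{s_k,0})\bigr\|_1
\le C\tau^2\sqrt{Ls_k^{-3}}\,\sqrt{L\tau\log(k+1)}
\le CL\tau\,\frac{\sqrt{\log(k+1)}}{k^{3/2}} .
\]
The sum over $k$ is $O(L\tau)$. By \eqref{eq:exact}, \eqref{eq:telescope} and
\eqref{eq:local},
\[
q_n-\rho=-\frac\tau2\,\rho\sum_{j=2}^Ja_j\,P_{s_{j-1}}S_{s_{j-1}}+O(L\tau).
\]

Step 4.
The last sum is a Riemann sum for $\int_{s_1}^{s_J}P_sS_s\dd s$. By
\eqref{eq:transport} and Lemma~\ref{lem:moments}, the two differ in $L^1(\mu)$ by
at most $C\tau\int_\tau^1Ls^{-2}ds\le CL$. Enlarging the range of integration to
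$[\tau,1]$ also costs at most $CL$. By \eqref{eq:transport} and \eqref{eq:key},
\[
-\frac12\int_\tau^1P_sS_s\dd s
=\frac14(V_\tau-U_\tau)+\frac12P_\tau\Bigl(\frac{\Delta p_\tau}{p_\tau}\Bigr)
-\frac12P_1\Theta_1 .
\]
The last two terms have $L^1(\mu)$ norms at most $CL$ and $C$, respectively.
Multiplying by $\tau\rho$ gives \eqref{eq:base}.
\end{proof}

\section{Entropy bounds}\label{sec:entropy}

In this section $\rho$ is bounded by $M$, and $\nu=\Delta\rho$ is a finite signed
measure.

\begin{proof}[Proof of Theorem~{\rm\ref{thm:endpoint}}]
Take $T=1$. Since $\partial_sp_s=\frac12P_s\nu$, we have $L\le\frac12|\nu|(\R^d)$
for every $\tau$. Hence Lemma~\ref{lem:moments} applies at all $s>0$. By
\eqref{eq:debruijn},
\begin{equation}\label{eq:I-bounds}
|I'(s)|\le C/s,\qquad |I''(s)|\le C/s^2,\qquad I(s)\le C\log(e/s),
\qquad 0<s\le1 .
\end{equation}
By \eqref{eq:means},
$\int|V_\tau-U_\tau|\dd\mu=2\int(V_\tau-U_\tau)_+\dd\mu+I(1)$.
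Theorem~\ref{thm:base} therefore gives the formula for $\delta_n$ and the
criterion for the rate $1/n$. It also gives
$\delta_n\le\frac\tau4I(\tau)+O(\tau)$, because $(V_\tau-U_\tau)_+\le V_\tau$.

It remains to compute $H_n$. Since $\phi$ is bounded, the entropy of $\PP^\phi$
relative to Wiener measure is finite and equals $\frac12\E\int_0^1|v_t|^2dt$
\cite{Follmer,Lehec}. Subtract the $\PP^\phi$-mean of the logarithm of the
Girsanov density of $\PP_n$, and use the martingale property of $v$ on $[0,1)$.
With $E(t)=\E|v_t|^2$, this gives the identity used in \cite{KN} (see also
\cite{RP}),
\[
H_n=\frac12\sum_{i<n}\int_{t_i}^{t_{i+1}}\E|v_t-v_{t_i}|^2dt
=\frac12\sum_{i<n}\int_{t_i}^{t_{i+1}}(t_{i+1}-t)\,E'(t)\dd t .
\]
The derivative $E'$ is bounded on $[0,\frac23]$. By \eqref{eq:b-heat}, with
$s=(1-t)/t$,
\[
E(t)=(1+s)^2I(s)+\int|x|^2\dd\mu-(s+2)\,d .
\]
Thus \eqref{eq:I-bounds} gives $E'(t)\le C/(1-t)$ and $|E''(t)|\le C/(1-t)^2$ on
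$[\frac12,1)$. The last interval contributes $O(\tau)$ to $H_n$. On the other
intervals we may replace $t_{i+1}-t$ by its mean $\tau/2$, at a total cost
$O(\tau+\sum_{j\ge1}\tau^3(j\tau)^{-2})=O(\tau)$. Therefore
\[
H_n=\frac\tau4E(1-\tau)+O(\tau)=\frac\tau4I(\tau)+O(\tau). \qedhere
\]
\end{proof}

The growth of $I(s)$ is governed by the order to which $\rho$ vanishes at points
that are typical for $\nu$. Define
$\beta(y)=\lim_{s\downarrow0}\log p_s(y)/\log\sqrt s$, where the limit exists. The
following statement is analogous to the relation between Gaussian smoothing and
information dimension in \cite{WV}, with $\Delta\rho$ in place of the input law.

\begin{proposition}\label{prop:fisher}
Suppose that $\beta(y)$ exists and is at most $2$ for $|\nu|$-almost every $y$.
Then
\[
\lim_{s\downarrow0}\frac{I(s)}{\log(1/s)}=\frac12\int\beta\dd\nu .
\]
\end{proposition}

\begin{proof}
Integration by parts gives $I(s)=\int\Delta p_s\log(M/p_s)\dd x$. Let
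$g_s=\min\{\log(M/p_s),\,6\log(1/s)\}$. The Cauchy--Schwarz inequality gives
$|\Delta p_s|\le Cs^{-1}\sqrt{Mp_s}$. Hence replacing the logarithm by $g_s$ changes
the integral by at most
\[
Cs^{-1}\int_{\{p_s<Ms^6\}}p_s^{1/3}\dd x\le C\int p_s^{1/6}\dd x\le C,
\qquad 0<s\le1 .
\]
It follows that
\[
I(s)=\iint g_s(y+\sqrt s\,z)\,G_1(z)\dd z\dd\nu(y)+O(1).
\]
For fixed $z$, comparison of Gaussian kernels gives
$c_z\,p_{s/2}(y)\le p_s(y+\sqrt s\,z)\le C_z\,p_{2s}(y)$. Thus
$g_s(y+\sqrt s\,z)/\log(1/s)\to\beta(y)/2$ for $|\nu|$-almost every $y$. This
ratio lies in $[0,6]$, so dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:main}(ii)}]
We use the following standard facts \cite[Chapter~IV]{Landkof}. If $N$ is the
fundamental solution of $-\Delta$, then $N*f-N*\omega$ equals $\rho$ in $D$ and
vanishes on $D^c$ outside a polar set. Moreover, $\omega$ does not charge polar
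sets. In particular, $\rho$ is bounded and $\nu=\omega-f\dd x$, so
Theorem~\ref{thm:endpoint} applies.

In $D$ the function $\rho$ is continuous and positive, so $\beta=0$ there. At every
point, $p_s$ tends to $N*f-N*\omega$ as $s\downarrow0$. Hence, for $\omega$-almost
every $y$,
\begin{equation}\label{eq:p-omega}
p_s(y)=\frac12\int_0^s\bigl(P_r\omega(y)-P_rf(y)\bigr)dr .
\end{equation}
By \cite{Bourgain,JW}, harmonic measure is carried by a set of Hausdorff
dimension less than $d$. By Harnack's inequality the same is true of $\omega$,
and so $\kappa<d$ almost everywhere.

Summing over dyadic annuli gives $P_r\omega(y)=r^{(\kappa(y)-d)/2+o(1)}$. This
tends to infinity, while $P_rf$ is bounded. Convergence of the integral in
\eqref{eq:p-omega} forces $\kappa(y)\ge d-2$, and then
$p_s(y)=s^{(\kappa(y)-d+2)/2+o(1)}$. When $\kappa(y)=d-2$, the upper bound here
comes from $p_s\le M$. Thus $\beta=\kappa-d+2$ almost everywhere with respect to
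$\omega$. Proposition~\ref{prop:fisher} and Theorem~\ref{thm:endpoint} complete
the proof.
\end{proof}

\begin{remark}
For Lipschitz domains, $\kappa=d-1$ \cite{Dahlberg}, and the limit in (ii) is
$\frac T8\omega(\partial D)$. In the plane, no domain covered by (ii) has a larger
limit, because $\kappa\le1$ \cite{JW}. For $d\ge3$, harmonic measure is carried by
a set of dimension less than $d-1+e^{-2}$ \cite{BJ}. The limit is therefore at most
$\frac T8(1+e^{-2})\,\omega(\partial D)$ in every dimension.
\end{remark}

\begin{remark}
The regularized Fisher information of \cite{KN} does not detect $\kappa$. It can
be written as
\[
\mathcal E_\varepsilon=\int\frac{(1-\varepsilon)^2|\nabla\rho+x\rho/T|^2}
{(1-\varepsilon)\rho+\varepsilon G_T}\dd x .
\]
Under Assumption~\ref{ass:green}, testing $-\Delta\rho=f$ with
$\log(1+\rho/\varepsilon)$ gives
\[
\int\frac{|\nabla\rho|^2}{\rho+\varepsilon}\dd x
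=\int f\log\Bigl(1+\frac\rho\varepsilon\Bigr)dx
\sim\omega(\partial D)\log\frac1\varepsilon .
\]
The term $x\rho/T$ changes $\sqrt{\mathcal E_\varepsilon}$ by $O(1)$, and
$G_T\asymp1$ on $D$. Hence
$\mathcal E_\varepsilon\sim\omega(\partial D)\log(1/\varepsilon)$ for every
bounded domain.
\end{remark}

\section{Boundary asymptotics}\label{sec:boundary}

We study $V_\tau-U_\tau$ near the zeros of $\rho$ by rescaling. If
$u(x)=c\,\rho(z+rx)$, then the functions \eqref{eq:UV} built from $u$, $\tau/r^2$
and $T/r^2$ are $r^2U_\tau(z+rx)$ and $r^2V_\tau(z+rx)$. For a nonzero $u\ge0$ of
polynomial growth, put
\[
V[u]=\int_0^\infty P_s\bigl|\nabla^2\log P_su\bigr|^2\dd s .
\]
This function is everywhere positive unless $u$ is constant. Indeed, if it
vanishes at one point, then every $\log P_su$ is affine, and hence constant by the
growth bound.

\subsection{Two boundary lemmas}

The first lemma lets us pass to the limit in a rescaling.

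\begin{lemma}\label{lem:limit}
Let $0\le u_k(x)\le C(1+|x|)^N$. Suppose that $u_k\to u$ in the sense of
distributions, and in $C^1$ near a point $x_0$ with $u(x_0)>0$. Let $x_k\to x_0$,
$\tau_k\to0$ and $T_k\to\infty$, and let $U^{(k)}$ and $V^{(k)}$ be the functions
\eqref{eq:UV} built from $u_k$, $\tau_k$ and $T_k$. Then
\[
U^{(k)}(x_k)\longrightarrow|\nabla\log u(x_0)|^2,\qquad
\liminf_{k\to\infty}V^{(k)}(x_k)\ge V[u](x_0).
\]
\end{lemma}

\begin{proof}
For fixed $s>0$, the function $P_su_k$ and its derivatives converge pointwise, and
$P_su>0$. The second claim follows from Fatou's lemma.

On a small ball around $x_0$, $\nabla\log P_{\tau_k}u_k\to\nabla\log u$ uniformly.
On all of $\R^d$ we have $P_{\tau_k}u_k(x)\ge c\,e^{-C(1+|x|^2)/\tau_k}$. By
Jensen's inequality and \eqref{eq:posterior},
\[
|\nabla\log P_{\tau_k}u_k|^2
\le\frac4{\tau_k}\log\frac{2^{d/2}P_{2\tau_k}u_k}{P_{\tau_k}u_k}
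\le\frac{C(1+|x|^2)}{\tau_k^2}.
\]
The complement of the ball therefore contributes $O(e^{-c/\tau_k})$ to
$U^{(k)}(x_k)$.
\end{proof}

The second lemma computes $V[u]$ at a flat zero with two slopes.

\begin{lemma}\label{lem:wedge}
Let $c_\pm\ge0$ with $c_++c_->0$, and let $u(x)=c_+x_++c_-x_-$ on $\R$. Then
$V[u](\pm y)=\lambda_\pm y^{-2}$ for $y>0$, with constants $\lambda_\pm$ satisfying
\begin{equation}\label{eq:wedge}
\sum_\pm c_\pm\lambda_\pm=c_++c_-,\qquad
\sum_\pm c_\pm(\lambda_\pm-1)_+=8\,\Gamma(c_+,c_-).
\end{equation}
Terms with zero slope are omitted from these sums. If $c_+>c_->0$, then
$\lambda_->1>\lambda_+$. If $c_+=c_-$ or $c_+c_-=0$, then $\lambda_\pm=1$ on each
side with positive slope.
\end{lemma}

\begin{proof}
Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution
function, so that $\psi=\varphi+x\Phi$. The function $p$ in \eqref{eq:Gamma} is
$P_1u$, and $P_su(x)=\sqrt s\,p(x/\sqrt s)$. Put $\xi=p'/p$ and $A=\xi'$. The
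substitution $t=s^{-1/2}$ gives
\[
V[u](1)=\int_\R A(x)^2\int_0^\infty s^{-2}\varphi(x-s^{-1/2})\dd s\dd x
=2\int_\R A(x)^2\psi(x)\dd x .
\]
By scaling and reflection, the first claim holds with
$\lambda_\pm=2\int A(x)^2\psi(\pm x)\dd x$.

We have $p''=(c_++c_-)\varphi$ and $p''+xp'=p$. Consequently
\begin{equation}\label{eq:riccati}
A=1-x\xi-\xi^2,\qquad A'=-(2\xi+x)A-\xi .
\end{equation}
These relations imply $(pA\xi)'=2pA^2-p''$. Since $pA\xi$ vanishes at $\pm\infty$,
we obtain $\sum c_\pm\lambda_\pm=2\int pA^2=c_++c_-$. This proves the first identity
in \eqref{eq:wedge}. It also settles the case $c_+c_-=0$ and, by symmetry, the case
$c_+=c_-$.

Now let $c_+>c_->0$, so that $\xi\sim1/x$ and $A\sim-1/x^2$ at both ends. Multiplying
the second relation in \eqref{eq:riccati} by $A$ and integrating gives
$\int xA^2=-2\int\xi A^2$. By the first relation,
\[
\int\xi A^2=\int\xi\xi'(1-x\xi-\xi^2)=-\int x\xi^2\xi'=\frac13\int\xi^3 .
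\]
Since $\psi(x)-\psi(-x)=x$, it follows that
$\lambda_--\lambda_+=\frac43\int\xi^3$.

We claim that this number is positive. Use the slope $k=p'(x)\in(-c_-,c_+)$ as the
variable, and write $p[k]$ and $p''[k]$ for the corresponding values of $p$ and
$p''$. From $\xi^2=p''/p-\xi'$ we get
\[
\int\xi^3\dd x=\int\frac{p'p''}{p^2}\dd x=\int_{-c_-}^{c_+}\frac{k}{p[k]^2}\dd k .
\]
Since $k=(c_++c_-)\Phi(x)-c_-$, the value $p''[k]$ is a strictly decreasing function
of $|k-\frac12(c_+-c_-)|$. Hence $p''[k]>p''[-k]$ for $0<k<c_-$. As
$\frac d{dk}p[k]=k/p''[k]$, this gives $p[k]<p[-k]$ in the same range. The last
integral is therefore positive.

By the first identity in \eqref{eq:wedge}, we now have $\lambda_->1>\lambda_+$ and
\[
c_-(\lambda_--1)=\frac{c_+c_-}{c_++c_-}(\lambda_--\lambda_+)
=8\,\Gamma(c_+,c_-). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) and (iii)}

\begin{proof}[Proof of {\rm(i)}]
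Step 1.
The gradient of $\rho$ has continuous one-sided limits on $\Sigma$. Outside
$\overline\Sigma\setminus\Sigma$, integration by parts gives
$\Delta\rho=g\dd x+j\,\sigma$, where $g$ is bounded and $j$ is the bounded jump of the
normal derivative. This identity holds on all of $\R^d$. Indeed, $\nabla\rho$ is
bounded, and the compact $\mathcal H^{d-1}$-null set $\overline\Sigma\setminus\Sigma$
can be cut off by functions whose gradients are arbitrarily small in $L^1$. Thus
Theorem~\ref{thm:endpoint} applies.

Let $y\in\Sigma_0$. Since $y$ is a minimum point, the tangential derivatives of
$\rho$ vanish there. Hence $j(y)=c_++c_-$ and
\begin{equation}\label{eq:blowup}
\frac{\rho(y+rx)}r\longrightarrow c_+(x\cdot\nn)_++c_-(x\cdot\nn)_-
\qquad(r\downarrow0),
\end{equation}
locally uniformly and in $C^1$ near $\pm\nn$. The left side is at most $C|x|$. It
follows that $\beta(y)=1$ whenever $j(y)>0$. Also, $\beta=0$ on $\{\rho>0\}$, and
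$g=0$ almost everywhere on $\{\rho=0\}$. Proposition~\ref{prop:fisher} and
\eqref{eq:means} give the limit for $H_n$, together with
\begin{equation}\label{eq:total}
\frac2{\log n}\int V_\tau\dd\mu\longrightarrow\int_{\Sigma_0}(c_++c_-)\dd\sigma .
\end{equation}

Step 2.
Fix $y\in\Sigma_0$ and a side on which $c_\pm(y)>0$. Apply
Lemmas~\ref{lem:limit} and~\ref{lem:wedge} to \eqref{eq:blowup}. As $r\to0$ and
$\tau/r^2\to0$, we obtain
\[
r^2U_\tau(y\pm r\nn)\to1,\qquad
\liminf r^2V_\tau(y\pm r\nn)\ge\lambda_\pm(y),\qquad
\frac{\rho(y\pm r\nn)}r\to c_\pm(y).
\]
Over a compact subset of $\Sigma_0$, the normal coordinates are injective for $r$
below some $r_0>0$, and their Jacobian is $1+O(r)$. Moreover,
$\int_{\sqrt\tau}^{r_0}dr/r\sim\frac12\log n$. We integrate in $r$, apply Fatou's
lemma in $y$, and exhaust $\Sigma_0$ by compact sets. This gives
\begin{align*}
\liminf_{n\to\infty}\frac2{\log n}\int(V_\tau-U_\tau)_+\dd\mu
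&\ge\int_{\Sigma_0}\sum_\pm c_\pm(\lambda_\pm-1)_+\dd\sigma,\\
\liminf_{n\to\infty}\frac2{\log n}\int\min\{V_\tau,U_\tau\}\dd\mu
&\ge\int_{\Sigma_0}\sum_\pm c_\pm\min\{\lambda_\pm,1\}\dd\sigma .
\end{align*}
The integrands on the left add up to $V_\tau$. By \eqref{eq:wedge}, the right sides
add up to the limit in \eqref{eq:total}. Hence both limits exist and both
inequalities are equalities. The first one, with \eqref{eq:wedge} and
Theorem~\ref{thm:endpoint}, gives the limit for $\delta_n$. The statement about the
sign of $\Gamma$ follows from Lemma~\ref{lem:wedge}.
\end{proof}

For the Cantor set we use the critical points of $\rho$. Near such a point $U_\tau$ is
small, while $V_\tau$ is not. Critical points of the Green function are also the
source of the dimension drop in \cite{Carleson}.

\begin{proof}[Proof of {\rm(iii)}]
The upper bound is contained in (ii). By Theorem~\ref{thm:endpoint}, it remains to
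show that $\int(V_\tau-U_\tau)_+\dd\mu\ge c\log n$ for large $n$.

Step 1.
Let $Q$ be a cube of the construction, with side $r=\theta^k$. Let $\widehat Q$ be the
closed concentric cube obtained by moving each face outward by $(1-2\theta)r/3$. The
enlarged cubes of one generation are disjoint. If $Q'$ is a child of $Q$, then
$\widehat Q'$ lies in the interior of $\widehat Q$. We consider only generations so
large that $\rho$ is harmonic off $K$ near all the cubes involved.

Put $M(Q)=\max_{\partial\widehat Q}\rho$. Since $\rho$ is bounded and has boundary
limit zero on $K$ outside a polar set, the maximum principle gives
$\rho\le M(Q)\,w_Q$ in $\widehat Q\setminus K$. Here $w_Q(x)$ is the probability that
Brownian motion from $x$ reaches $\partial\widehat Q$ before $K$. The set $K$ has
dimension greater than $d-2$, so it is not polar. By self-similarity,
$w_Q\le\vartheta<1$ on each $\partial\widehat Q'$, with $\vartheta$ independent of $Q$.

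The set $\Omega_Q=\widehat Q\setminus\bigcup_{Q'}\operatorname{int}\widehat Q'$ is
connected and at distance comparable to $r$ from $K$. Harnack's inequality therefore
gives a constant $c_0>0$ such that
\begin{equation}\label{eq:harnack}
\rho\ge c_0M(Q)\ \text{ on }\Omega_Q,\qquad
c_0M(Q)\le M(Q')\le\vartheta M(Q).
\end{equation}
In particular, $\rho$ is continuous near $K$ and vanishes on $K$. Testing
$\Delta\rho=\omega$ with a cutoff that equals one on $Q$ and is supported in
$\widehat Q$, we also get
\begin{equation}\label{eq:omegaQ}
\omega(Q)\le Cr^{d-2}M(Q).
\end{equation}

Step 2.
We find a critical point associated with $Q$. Choose points $x,x'\in K$ in different
children of $Q$. Let $\ell_Q$ be the infimum of $\max_\gamma\rho$ over all paths
$\gamma$ from $x$ to $x'$. Every such path meets $\Omega_Q$, and the segment $[x,x']$
lies in $\widehat Q$. Thus $c_0M(Q)\le\ell_Q\le M(Q)$.

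Fix $N$ with $c_0\vartheta^{-N}>2$, and let $Q^*$ be the $N$th ancestor of $Q$. By
\eqref{eq:harnack}, $\rho>2M(Q)$ on $\partial\widehat Q^*$, so nearly optimal paths stay
inside $\widehat Q^*$. The set $\widehat Q^*\cap\{\rho=\ell_Q\}$ is a compact subset of
$\operatorname{int}\widehat Q^*\setminus K$. If it contained no critical point, the
negative gradient flow, cut off near this set, would push a nearly optimal path below
the level $\ell_Q$. Hence there is $z_Q\in\widehat Q^*$ with
\[
\nabla\rho(z_Q)=0,\qquad \rho(z_Q)\ge c_0M(Q).
\]
By \eqref{eq:harnack}, $\rho\le\frac12c_0M(Q)$ on the enlarged descendants of $Q^*$ of
some fixed depth. Therefore $\dist(z_Q,K)\asymp r$.

Step 3.
We claim that there is $\varepsilon>0$ such that
\begin{equation}\label{eq:positive}
V_\tau-U_\tau\ge\varepsilon r^{-2}\quad\text{on }B(z_Q,\varepsilon r),
\qquad\text{whenever } r\le\varepsilon\text{ and }\tau\le\varepsilon r^2 .
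\end{equation}
Suppose not. Take counterexamples with $\varepsilon\to0$, and consider the functions
$\rho(z_Q+rx)/M(Q)$. Applying \eqref{eq:harnack} to the ancestors of $Q$ and using the
boundedness of $\rho$, we see that these functions obey a common polynomial bound. They
are harmonic in a fixed ball around the origin. A subsequence therefore converges, in
distributions and in $C^1$ near the origin, to a function $u$ with $u(0)\ge c_0$ and
$\nabla u(0)=0$. By the end of Step 2, $u\le c_0/2$ on some cube, so $u$ is not constant.
By Lemma~\ref{lem:limit}, the lower limit of $r^2(V_\tau-U_\tau)$ along this subsequence
is at least $V[u](0)>0$. This contradiction proves \eqref{eq:positive}.

Step 4.
Decrease $\varepsilon$ so that $\varepsilon r\le\frac12\dist(z_Q,K)$. By
\eqref{eq:positive}, Harnack's inequality and \eqref{eq:omegaQ},
\[
\int_{B(z_Q,\varepsilon r)}(V_\tau-U_\tau)_+\dd\mu
\ge c\,r^{d-2}M(Q)\ge c'\,\omega(Q).
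\]
These balls have bounded overlap, because their points are at distance comparable to
$r$ from $K$ and at distance $O(r)$ from $Q$. In each generation,
$\sum_Q\omega(Q)=\omega(K)>0$. The number of generations allowed in
\eqref{eq:positive} is comparable to $\log n$. Summing over them completes the proof.
\end{proof}

\subsection{Triangular kernel densities}

For piecewise linear densities, which include the kernel mixtures of \cite{EN,KN},
there is no rate strictly between $1/n$ and $\log n/n$.

\begin{corollary}\label{cor:triangular}
Let $\rho$ be a continuous, compactly supported, piecewise linear probability density on
$\R$ with finitely many pieces. If $\rho$ has a zero at which the slopes $c_+$ and $c_-$
are positive and different, then
\[
\delta_n\sim\frac{T\log n}n\sum_{y\in\Sigma_0}\Gamma\bigl(c_+(y),c_-(y)\bigr),
\]
and the sum is positive. Otherwise $\delta_n=O(n^{-1})$.
\end{corollary}

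\begin{proof}
The first statement follows from Theorem~\ref{thm:main}(i). For the second, by
\eqref{eq:means} and Theorem~\ref{thm:endpoint}, it suffices to bound
$\int(U_\tau-V_\tau)_+\dd\mu$. On compact subsets of $\{\rho>0\}$, the function $U_\tau$
is bounded uniformly in $\tau$, because $\rho$ is Lipschitz. It remains to consider a
boundary point of $\{\rho>0\}$. Since $U_\tau$ and $V_\tau$ commute with translations and
reflections, we may take this point to be $0$ and work on the side $y>0$, with $c_+>0$.

Choose $\varepsilon>0$ so that $\rho$ coincides on $[-4\varepsilon,4\varepsilon]$ with the
function $u$ of Lemma~\ref{lem:wedge}. For $|x|\le\varepsilon$ and $s\le T$ we have
$P_su(x)\ge c\,e^{-\varepsilon^2/s}$, while $P_s(\rho-u)$ and its first two derivatives are
$O(e^{-4\varepsilon^2/s})$. For both $\rho$ and $u$ we also have
$|\xi_s|+|A_s|\le C(1+|x|)/s^2$ on $\R$. Hence replacing $\rho$ by $u$ changes $U_\tau(y)$
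and $V_\tau(y)$ by $O(1)$, uniformly for $0<y\le\varepsilon/2$.

For the profile in Lemma~\ref{lem:wedge}, $A$ is bounded and $|\xi(x)|\le C(1+|x|)$. As
$x\to+\infty$, we have $\xi(x)^2=x^{-2}+O(x^{-4})$ and $A(x)=O(x^{-2})$. By scaling, the
functions built from $u$ satisfy $P_s|A_s|^2(y)\le C\min\{y^{-4},s^{-2}\}$ and
\[
U_\tau(y)=y^{-2}+O(\tau y^{-4}),\qquad
V_\tau(y)=\lambda_+y^{-2}+O(\tau y^{-4}+1),\qquad y\ge\sqrt\tau .
\]
They also satisfy $U_\tau(y)\le C/\tau$ for $0<y<\sqrt\tau$. In the present case
$\lambda_+=1$. Thus $(U_\tau-V_\tau)_+\le C(1+\min\{\tau^{-1},\tau y^{-4}\})$, and the
integral of this bound against $y\dd y$ over $(0,\varepsilon/2)$ is $O(1)$.
\end{proof}

\begin{remark}
Let $\Lambda(x)=(1-|x|)_+$ and $\rho=w\Lambda(x+1)+(1-w)\Lambda(x-1)$. Then
$\delta_n=O(n^{-1})$ for $w\in\{0,\frac12,1\}$, and $\delta_n\asymp\log n/n$ for all other
$w\in[0,1]$. All these densities satisfy $\|P_s\rho-\rho\|_1\asymp s$ as $s\downarrow0$.
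The set of targets sampled at first order is therefore not convex, and it is not
determined by the order of the $L^1$ smoothing error. By \eqref{eq:base} and
Lemma~\ref{lem:wedge}, the logarithmic error is a transfer of mass from the steeper side of
the zero to the flatter side.
\end{remark}

\section{Concluding remarks and future directions}\label{sec:remarks}

Theorem~\ref{thm:endpoint} reduces first-order accuracy to a comparison of $U_\tau$ and
$V_\tau$. After rescaling at a zero, the comparison becomes the equation
$V[u]=|\nabla\log u|^2$ on $\{u>0\}$. This equation holds for $u=(x_1)_+$ and $u=|x_1|$.
It fails for two different positive slopes, and for every nonconstant $u$ with a critical
point in $\{u>0\}$. We have not classified its solutions. In particular, we do not know
whether the logarithm occurs in $\delta_n$ for a connected fractal boundary such as the von
Koch curve.

Our results concern the exact drift and a uniform grid, and the constant in
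Theorem~\ref{thm:base} depends on the dimension. Because the remainder in \eqref{eq:base}
is of order $1/n$ for the targets of Theorem~\ref{thm:endpoint}, the formula determines
logarithmic terms but not the coefficient of $1/n$. It also leaves open whether
$\delta_n=O(n^{-1})$ forces $\Delta\rho$ to be a finite measure.

\end{document}
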